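# Local convergence and path following of inexact interior methods without strict complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a nondegenerate solution, the primal-dual Newton iteration, damped only by the fraction to the boundary rule, is known to converge and to become tangent to the central path. We examine what happens when strict complementarity fails. Assume linear independence of the active gradients and strong second order sufficiency. Keep the boundary fraction away from 0 and 1, and multiply the barrier parameter by $(1-\beta\alpha)^2$ after a step of length $\alpha$, where $0<\beta<1$. The inexact method then converges from every interior point near the solution, provided that the first barrier parameter is small enough for that point. No line search, proximity condition or active set estimate is used. If $\beta=1/2$, the fraction exceeds $3/4$ and the residuals are suitably small, the iterates become tangent to the central path. For every other constant $\beta$, tangency fails on a strongly convex quadratic program when the fraction is close to one. For such fractions, the usual barrier update, proportional to the duality gap, can even diverge from points arbitrarily close to the solution. Finally, with a small dual regularization, a cap on the steplength, a small forcing term and $\beta\le1/4$, we prove local R-linear convergence under strong second order sufficiency with no constraint qualification.

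**Key words.** nonlinear programming, interior point methods, inexact Newton method, strict complementarity, degeneracy, central path

## 1 Introduction

Let $\Phi:\mathbb R^{n+m+n}\to\mathbb R^{n+m}$ be smooth, and write $w=(x,y,z)$ and $v=(x,z)$. The subject of this paper is the complementarity problem

$$F(w):=\begin{pmatrix}\Phi(w)\\ XZe\end{pmatrix}=0,\qquad v\ge0, \tag{1.1}$$

where $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$ and $e=(1,\dots,1)^\top$. The main example is the optimality system of

$$\text{minimize } f(x)\quad\text{subject to } g(x)=0,\ x\ge0, \tag{1.2}$$

for which $\Phi(w)=(\nabla f(x)+\nabla g(x)y-z,\ g(x))$.

Put $\tilde e=(0,e)$. The solutions $w(\mu)$ of $F(w)=\mu\tilde e$ with $v>0$ form the *central path*. Given $w_k$ with $v_k>0$ and a target $\mu_k>0$, the basic interior method computes $d_k=(d_k^x,d_k^y,d_k^z)$ such that

$$F'(w_k)d_k+F(w_k)-\mu_k\tilde e=r_k. \tag{1.3}$$

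It then sets $w_{k+1}=w_k+\alpha_kd_k$, where $\alpha_k$ is the largest $\alpha\in(0,1]$ allowed by the *fraction to the boundary rule*

$$v_k+\alpha(d_k^x,d_k^z)\ge(1-\tau_k)v_k. \tag{1.4}$$

The residual $r_k$ and its last $n$ components $r_k^c$ are required to satisfy

$$\|r_k\|\le\eta\|F(w_k)-\mu_k\tilde e\|+\zeta_k,\qquad \|r_k^c\|_\infty\le\theta_k\mu_k. \tag{1.5}$$

Armand and Benoist [1], for exact steps, and Armand, Benoist and Dussault [2], for inexact ones, analyzed this method near a solution $w^*$ at which $F'(w^*)$ is nonsingular. They showed that it converges locally and that, for suitable parameters, its iterates become tangent to the central path, although no proximity condition is imposed. Nonsingularity implies strict complementarity, and for (1.2) it also implies the linear independence constraint qualification (LICQ). It therefore fails wherever the active set of a parametric problem changes.

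We ask whether local convergence and path following survive at such singular solutions. We call a sequence $w_k\to w^*$ *tangent* to the central path if its distance to the path is $o(\|w_k-w^*\|)$. The answer depends on the update of $\mu_k$, and we use the rule

$$\mu_{k+1}=(1-\beta_k\alpha_k)^2\mu_k. \tag{1.6}$$

In the convergence results, $\tau_k$ and $\beta_k$ stay in compact subsets of $(0,1)$, $\eta<1$, $\sup\theta_k<1$ and $\zeta_k=O(\sqrt{\mu_k})$. For problem (1.2), the results are as follows.

1. *Convergence* (Theorem 4.1). Under LICQ and the strong second order sufficient condition (SSOSC), the method (1.3)–(1.6) converges from every interior point near $w^*$, if $\mu_0$ is small enough for that point. The restriction on $\mu_0$ is explicit.

2. *Path following* (Theorem 5.5). Suppose in addition that strict complementarity fails, $\beta_k=1/2$, $\inf\tau_k>3/4$, $\eta<1/2$, $\theta_k\to0$ and $\zeta_k=o(\sqrt{\mu_k})$. Then unit steps are eventually accepted, so that $\mu_{k+1}=\mu_k/4$, and
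$$w_k=w(2k\mu_k)+o(\|w_k-w^*\|).$$

3. *Sharpness* (Theorem 7.2). For each constant $\beta\ne1/2$, tangency fails on some strongly convex quadratic program when $\tau_k$ is close enough to one. Thus $1/4$ is the only constant reduction factor that gives tangency for all these problems and all fractions in $(3/4,1)$. For each $\sigma\in(0,1)$ and fractions close enough to one, the customary rule $\mu_k=\sigma x_k^\top z_k/n$ can diverge from points arbitrarily close to $w^*$.

4. *No constraint qualification* (Theorem 6.1). Add a small fixed dual regularization and a closed-form cap on the steplength, and take $\beta_k\le1/4$ and $\eta$ small. Under SSOSC alone, the method converges R-linearly from every interior point near $w^*$ and for every small $\mu_0$.

Most earlier work without strict complementarity concerns linear complementarity problems. For these, Newton interior methods are at best linearly convergent [14], and the duality gap contracts by the factor $1/4$ if the steplengths are assumed to tend to one [5]. Faster methods use higher order steps in the variable $\sqrt\mu$ within a neighborhood of the path [17]. For nonlinear programs, Wright and Orban [20] describe the minimizers of the barrier function. Coulibaly, Gould and Orban [4] obtain fast convergence by identifying the weakly active constraints and rescaling the multipliers. Vicente and Wright [18] weaken LICQ, but retain strict complementarity and centrality conditions. Haeser, Hinder and Ye [10] dispense with constraint qualifications when studying the multipliers of sequences whose primal part is assumed to converge. The failure example of Wächter and Biegler [19] is nonconvex and takes place away from the solution. We know of no earlier local convergence or tangency theorem for the iteration (1.3)–(1.4), with no further safeguard, at a solution of a nonlinear program that is not strictly complementary.

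Several ingredients are borrowed. Coupling $\mu_k$ to the steplength goes back to [3]. The halving of the error by Newton's method at a singular root is classical [9]. Section 6 uses the regularization of [8, 15], the hypothesis under which Hager [11] analyzed stabilized SQP, and an estimate of the kind used for augmented Lagrangian methods [7]. The main new tool is Lemma 3.2. One product $x_iz_i$ may drop sharply in a step, but suitable lower bounds on the sums of the $j$ smallest products, taken for all $j$ together, are preserved.

Section 2 fixes the assumptions and Section 3 proves this invariance. Sections 4 and 5 treat convergence and tangency. Section 6 removes the constraint qualification, and Section 7 contains the counterexamples.

## 2 Notation, assumptions and basic results

Norms are Euclidean unless indicated, and $B(w,\delta)$ is an open ball. When only one iteration is discussed, we omit $k$, mark the next iterate with a superscript $+$, and use the subscript $i$ for components. We write

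$$u_i=x_iz_i,\qquad \xi=w-w^*,\qquad \nu=\sqrt\mu,$$

where $w^*$ is a fixed solution of (1.1). The $i$-th component of $u_k$ is $[u_k]_i$. The indices are partitioned into

$$\mathcal B=\{i:x_i^*>0\},\qquad \mathcal N=\{i:z_i^*>0\},\qquad \mathcal D=\{i:x_i^*=z_i^*=0\}.$$

Let $G$ be the map obtained from $F$ by deleting the components $x_iz_i$ with $i\in\mathcal D$. For $h=(h^x,h^y,h^z)$, set

$$\pi(h)=\sum_{i\in\mathcal D}h_i^xh_i^z .$$

**Assumption 2.1** On a ball $B(w^*,\bar\delta)$, the map $F$ is differentiable and $F'$ is Lipschitz continuous with constant $L$.

Let $K'$ bound $\|F'\|$ on this ball. After reducing $\bar\delta$, there is $a>0$ such that $x_i\ge a$ for $i\in\mathcal B$ and $z_i\ge a$ for $i\in\mathcal N$ throughout the ball.

**Assumption 2.2** We have $\pi(h)>0$ for every $h\neq0$ such that $G'(w^*)h=0$.

If $\mathcal D=\emptyset$, this says that $F'(w^*)$ is nonsingular, which is the hypothesis of [2]. For problem (1.2), let $H^*$ be the Hessian of the Lagrangian at $w^*$. The SSOSC [16] reads

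$$p^\top H^*p>0\quad\text{for all }p\ne0\text{ with }\nabla g(x^*)^\top p=0,\ p_{\mathcal N}=0. \tag{2.1}$$

Together with LICQ, it implies Assumption 2.2. Indeed, $G'(w^*)h=0$ means that

$$H^*h^x+\nabla g(x^*)h^y=h^z,\qquad \nabla g(x^*)^\top h^x=0,\qquad h^x_{\mathcal N}=0,\qquad h^z_{\mathcal B}=0 .$$

Hence $\pi(h)=(h^x)^\top h^z=(h^x)^\top H^*h^x$. This is positive unless $h^x=0$, and in that case LICQ gives $h=0$.

The ordinary second order sufficient condition does not even make the method well defined. For $f(x)=x_1^2+4x_1x_2+x_2^2$ and $m=0$, the matrix $F'$ is singular at $x=(t,t)$, $z=2x$, for every $t>0$.

**Assumption 2.3** There are constants such that, for all $k$,

$$0\le\eta<1,\qquad 0\le\theta_k\le\theta<1,\qquad 0\le\zeta_k\le\zeta\nu_k,$$
$$0<\underline\tau\le\tau_k\le\bar\tau<1,\qquad 0<\underline\beta\le\beta_k\le\bar\beta<1 .$$

As noted in [2], eliminating $d^z$ from (1.3) before the iterative solve gives $r^c=0$.

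**Lemma 2.4** *Let Assumptions 2.1–2.2 hold. After reducing $\bar\delta$, there are $\kappa,C_0>0$ such that, for all $w,w'\in B(w^*,\bar\delta)$ and all $h$,*

$$\kappa\|h\|^2\le\pi(h)+C_0\|G'(w)h\|^2, \tag{2.2}$$
$$\kappa\|w-w'\|^2\le\pi(w-w')+C_0\|G(w)-G(w')\|^2. \tag{2.3}$$

*Proof.* The form $\pi(h)+C\|G'(w^*)h\|^2$ is positive definite for some $C>0$. Otherwise there would be unit vectors $h_j$ with $\pi(h_j)+j\|G'(w^*)h_j\|^2\le0$, and a limit point would contradict Assumption 2.2. Let $2\kappa$ be the least eigenvalue of this form.

For any matrix $A$ with $2C\|A-G'(w^*)\|^2\le\kappa$, we obtain $\kappa\|h\|^2\le\pi(h)+2C\|Ah\|^2$. Apply this to $A=G'(w)$ and to $A=\int_0^1G'(w'+t(w-w'))\,dt$. □

Taking $w'=w^*$ gives the error bound

$$\kappa\|w-w^*\|^2\le\sqrt n\,\|F(w)\|+C_0\|F(w)\|^2. \tag{2.4}$$

Let $\Omega=\{w\in B(w^*,\bar\delta):v>0\}$. The next lemma adapts standard arguments for monotone problems [13].

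**Lemma 2.5** *Let Assumptions 2.1–2.2 hold. Then $F'$ is nonsingular on $\Omega$, and for $w,w'\in\Omega$,*

$$\kappa\|w-w'\|^2\le\sum_{i\in\mathcal D}\Big(\sqrt{u_i}-\sqrt{u_i'}\Big)^2+C_0\|G(w)-G(w')\|^2. \tag{2.5}$$

*For every small $\mu>0$, the equation $F(w)=\mu\tilde e$ has exactly one solution $w(\mu)$ in $\Omega$, and $w(\mu)\to w^*$ as $\mu\to0$.*

*Proof.* If $F'(w)h=0$, then $G'(w)h=0$ and $z_ih_i^x+x_ih_i^z=0$ for all $i$. So $\pi(h)\le0$, and (2.2) gives $h=0$. Inequality (2.5) follows from (2.3) and $x_iz_i'+x_i'z_i\ge2\sqrt{u_iu_i'}$. It shows that $F$ is injective on $\Omega$.

Let $T$ be the convex set of vectors of norm less than $\varepsilon$ whose last $n$ components are positive. For small $\varepsilon$, (2.4) shows that $\|w-w^*\|\le\bar\delta/2$ whenever $w\in\Omega$ and $F(w)\in T$. By compactness, $F(\Omega)\cap T$ is closed in $T$. It is also nonempty, and it is open by the inverse function theorem. Hence it equals $T$. The limit of $w(\mu)$ follows from (2.4). □

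## 3 Technical lemmas

This section uses only the complementarity rows of (1.3). Let $v>0$ and $\mu>0$, and suppose that

$$z_id_i^x+x_id_i^z=\tilde\mu_i-u_i,\qquad (1-\theta)\mu\le\tilde\mu_i\le2\mu\qquad(1\le i\le n). \tag{3.1}$$

In the algorithm, $\tilde\mu_i=\mu+r_i^c$. Let $\alpha\in(0,1]$ be any steplength for which $v^+=v+\alpha(d^x,d^z)\ge(1-\bar\tau)v$. Define

$$p_i=(d_i^x+x_i/2)(d_i^z+z_i/2),\qquad \omega=\frac2{1-\bar\tau}.$$

**Lemma 3.1** *For every $i$,*

$$u_i^+=(1-\alpha/2)^2u_i+\alpha(1-\alpha/2)\tilde\mu_i+\alpha^2p_i, \tag{3.2}$$
$$p_i\le\mu^2/u_i, \tag{3.3}$$
$$u_i+\alpha\tilde\mu_i\le\omega u_i^+. \tag{3.4}$$

*The numbers $d_i^x/x_i+1/2$ and $d_i^z/z_i+1/2$ have sum $\tilde\mu_i/u_i$ and product $p_i/u_i$.*

*Proof.* The last assertion follows from (3.1). It gives $p_i\le\tilde\mu_i^2/(4u_i)$, hence (3.3). To get (3.2), multiply $x_i^+=(1-\alpha/2)x_i+\alpha(d_i^x+x_i/2)$ by the analogous expression for $z_i^+$. Finally,

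$$u_i+\alpha\tilde\mu_i\le(2-\alpha)u_i+\alpha\tilde\mu_i=x_i^+z_i+x_iz_i^+\le\omega u_i^+ ,$$

because $v\le v^+/(1-\bar\tau)$. □

Given $Q\ge0$, put $c_{n+1}=1$ and choose positive numbers $c_n,\dots,c_1$, in this order, so small that

$$64c_j\le1-\theta,\qquad 32\omega c_j\le c_{j+1},\qquad 64\omega c_j\Big(Q+\frac{2n}{c_{j+1}}\Big)\le(1-\theta)^2. \tag{3.5}$$

For $I\subset\{1,\dots,n\}$ and $s>0$, we call $u$ *$s$-balanced on $I$* if

$$\sum_{i\in J}u_i\ge c_{|J|}\,s\qquad\text{for every nonempty }J\subset I .$$

This holds, in particular, if $u_i\ge s$ for all $i\in I$.

**Lemma 3.2** *Let $V\ge\sqrt\mu$, $V^+\ge(1-3\alpha/4)V$ and $0<\mu^+\le\mu$. Suppose that $u$ is $(\mu/V)^2$-balanced on $I$ and that*

$$\sum_{i\in I}p_i\ge-QV^2. \tag{3.6}$$

*Then $u^+$ is $(\mu^+/V^+)^2$-balanced on $I$. Moreover, there is $C_1$, depending only on $n,\theta,\bar\tau,Q$, such that for $i\in I$,*

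$$|p_i|\le C_1V^2,\qquad \min\{d_i^x/x_i,\ d_i^z/z_i\}\ge-C_1V^2/\mu. \tag{3.7}$$

*Proof.* Put $s=(\mu/V)^2$ and $s^+=(\mu^+/V^+)^2$. Then $s\le\mu$. By convexity of $\alpha\mapsto(1-3\alpha/4)^{-2}$ on $[0,1]$, we also have $s^+\le(1+15\alpha)s$.

Let $J\subset I$ have $j\ge1$ elements, and let $S$ and $S^+$ be the sums over $J$ of $u_i$ and $u_i^+$. Suppose that $S^+<c_js^+$. Summing (3.4) over $J$ gives

$$S+\alpha(1-\theta)\mu\le16\omega c_js. \tag{3.8}$$

For $i\in I\setminus J$, the balance condition on $J\cup\{i\}$, with (3.8) and (3.5), yields

$$u_i\ge c_{j+1}s-S\ge c_{j+1}s/2 .$$

Hence $p_i\le2V^2/c_{j+1}$ for these $i$, by (3.3). Also, (3.8) gives $\alpha V^2=\alpha\mu^2/s\le16\omega c_j\mu/(1-\theta)$. Using (3.6) and then (3.5), we obtain

$$\alpha\sum_{i\in J}p_i\ge-\Big(Q+\frac{2n}{c_{j+1}}\Big)\alpha V^2\ge-\frac{(1-\theta)\mu}4 .$$

Now sum (3.2) over $J$. Since $S\ge c_js$ and $\mu\ge s$,

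$$S^+\ge(1-\alpha)S+\frac{\alpha(1-\theta)\mu}2-\frac{\alpha(1-\theta)\mu}4\ge(1-\alpha)c_js+16\alpha c_js\ge c_js^+ .$$

This contradiction proves the first assertion.

For $i\in I$ we have $u_i\ge c_1s$, so $p_i\le V^2/c_1$. With (3.6), this gives $|p_i|\le(Q+n/c_1)V^2$. The two numbers in the last assertion of Lemma 3.1 have a positive sum. If one of them is negative, its square is therefore at most

$$\frac{|p_i|}{u_i}\le\frac{Q+n/c_1}{c_1}\,\frac{V^4}{\mu^2}.$$

Since $V^2/\mu\ge1$, (3.7) follows. □

## 4 Convergence

The analysis rests on the decomposition

$$d=-\tfrac12\xi+h,\qquad\text{so that}\qquad \xi^+=(1-\alpha/2)\xi+\alpha h. \tag{4.1}$$

For $i\in\mathcal D$ we have $p_i=h_i^xh_i^z$. This identity connects Lemma 2.4 with Lemma 3.2.

**Theorem 4.1** *Let Assumptions 2.1–2.3 hold. For every $\varepsilon>0$ there is $\delta>0$ with the following property. If*

$$v_0>0,\qquad \|w_0-w^*\|\le\delta,\qquad 0<\mu_0\le\delta^2,\qquad \mu_0\le\delta\sqrt{[u_0]_i}\quad(i\in\mathcal D), \tag{4.2}$$

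*then the algorithm (1.3)–(1.6) is well defined, its iterates stay in $B(w^*,\varepsilon)$, and $w_k\to w^*$ and $\mu_k\to0$.*

*If moreover $\bar\beta<\min\{3/4,1-\eta\}$, then $\inf_k\alpha_k>0$, $\inf_{k,i}[u_k]_i/\mu_k>0$, $h_k=O(\nu_k)$, and the convergence is R-linear.*

*Proof.* We begin with two estimates for a step from $w\in\Omega$. By (1.5),

$$\|\mu\tilde e+r\|\le\eta\|F(w)\|+2\sqrt n\,\mu+\zeta_k .$$

By (1.3) and (4.1),

$$F'(w)h=-\tfrac12F(w)+\mu\tilde e+r+\tfrac12\big(F'(w)\xi-F(w)\big),$$

and $\|F'(w)\xi-F(w)\|\le L\|\xi\|^2/2$. Therefore (2.2) gives

$$\kappa\|h\|^2\le\sum_{i\in\mathcal D}p_i+C_0\varphi^2,\qquad \varphi:=2\|F(w)\|+2\sqrt n\,\mu+\zeta_k+L\|\xi\|^2. \tag{4.3}$$

If also $w^+\in\Omega$, Taylor's formula gives

$$\|F(w^+)\|\le\big(1-(1-\eta)\alpha\big)\|F(w)\|+\alpha\big(2\sqrt n\,\mu+\zeta_k+\tfrac L2\|d\|^2\big). \tag{4.4}$$

*Choice of constants.* Fix $0<\gamma<\min\{3/4,1-\eta\}$. Under the additional hypothesis of the theorem, take $\gamma>\bar\beta$. Put $\gamma'=1-\sqrt{1-\gamma}$, so that $\gamma'<1/2$, and

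$$P=\max\Big\{K',\ \frac{2\sqrt n+\zeta+L/2}{1-\eta-\gamma}\Big\},\qquad Q=C_0(2P+2\sqrt n+\zeta+L)^2 .$$

Let $c_j$ and $C_1$ be the constants of Section 3 for this $Q$, and let $C_2=((nC_1+Q)/\kappa)^{1/2}$. Choose $\delta\le1$ such that

$$\sqrt\delta<\min\{\varepsilon,\bar\delta\},\qquad C_2\sqrt\delta\le\tfrac12-\gamma'.$$

Define

$$V_0=\delta,\qquad V_{k+1}=(1-\gamma\alpha_k)V_k+\gamma\alpha_k\nu_k .$$

Since $\nu_0\le V_0$ and $\nu_k$ decreases, $V_k$ is nonincreasing and $\mu_k\le\nu_k\le V_k\le\delta$.

*The induction.* We claim that, for all $k$,

$$\|\xi_k\|^2\le V_k,\qquad \|F(w_k)\|\le PV_k,\qquad u_k\text{ is }(\mu_k/V_k)^2\text{-balanced on }\mathcal D. \tag{4.5}$$

For $k=0$ this follows from (4.2). Suppose that it holds at the current iterate. Then $w\in\Omega$, so $F'(w)$ is nonsingular and admissible directions exist.

By (4.5), $C_0\varphi^2\le QV^2$. Hence (4.3) implies (3.6) with $I=\mathcal D$. Lemma 3.2 gives the third part of (4.5) at the next iterate. From (3.7) and (4.3) we also get

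$$\|h\|\le C_2V\le(\tfrac12-\gamma')\sqrt V. \tag{4.6}$$

By (4.1), it follows that $\|d\|\le\sqrt V$ and

$$\|\xi^+\|^2\le(1-\gamma'\alpha)^2V\le(1-\gamma\alpha)V\le V^+ .$$

The middle inequality holds by convexity, since it is an equality at $\alpha=0$ and $\alpha=1$. Thus $w^+\in\Omega$. Finally, (4.4) and the choice of $P$ give $\|F(w^+)\|\le(1-\gamma\alpha)PV\le PV^+$. This proves (4.5).

*The steplengths.* For $i\in\mathcal N$ we have $|d_i^z|/z_i\le1/a$, and then (3.1) gives $d_i^x/x_i\ge-1-1/a$. The case $i\in\mathcal B$ is symmetric, and $i\in\mathcal D$ is covered by (3.7). Hence there is $c>0$ such that

$$\alpha_k\ge c\,\mu_k/V_k^2\qquad\text{for all }k. \tag{4.7}$$

If $\sum\alpha_k$ were finite, (1.6) would keep $\mu_k$ away from zero, and then (4.7) would keep $\alpha_k$ away from zero. So $\sum\alpha_k=\infty$, and $\nu_k\to0$ by (1.6). The series with terms $V_k-V_{k+1}=\gamma\alpha_k(V_k-\nu_k)$ converges, so the limit of $V_k$ is zero. By (4.5), $w_k\to w^*$.

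*The rate.* Suppose that $\gamma>\bar\beta$, and put $K=\max\{V_0/\nu_0,\ \gamma/(\gamma-\bar\beta)\}$. If $V\le K\nu$, then

$$V^+\le\big(K(1-\gamma\alpha)+\gamma\alpha\big)\nu\le K(1-\bar\beta\alpha)\nu\le K\nu^+ .$$

Thus $V_k\le K\nu_k$ for all $k$. By (4.7), $\alpha_k\ge c/K^2$, so $\nu_k$ decreases geometrically. The remaining assertions follow from (3.4), (4.6) and (4.5). □

The last condition in (4.2) is void under strict complementarity. In general it can be met at any interior point by taking $\mu_0$ small. Some such condition is needed to keep the iterates near $w^*$. For $f(x)=x^2/2$ and $x_0=z_0$, the first exact step gives $x_1=(x_0+\mu_0/x_0)/2\ge\mu_0/(2\sqrt{u_0})$.

A code need not give up the faster updates of [2] at nondegenerate solutions. At interior points near $w^*$, the test $\min_i(x_i+z_i)\ge\|F(w)\|^{1/3}$ always succeeds if $\mathcal D=\emptyset$. By (2.4), it always fails if $\mathcal D\neq\emptyset$. This test, in the spirit of [6], can select the update.

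## 5 Asymptotic behavior

Throughout this section, $\{w_k\}$ is a sequence given by Theorem 4.1, and the following assumption is in force.

**Assumption 5.1** The set $\mathcal D$ is nonempty, and

$$\beta_k\to\tfrac12,\qquad \bar\beta<\min\{\tfrac34,1-\eta\},\qquad \underline\tau>\tfrac34,\qquad \theta_k\to0,\qquad \zeta_k=o(\nu_k).$$

When $\beta_k=1/2$ for all $k$, any constant forcing term $\eta<1/2$ is allowed. We write

$$\underline\alpha=\inf_k\alpha_k>0,\qquad q_k=\frac{1-\alpha_k/2}{1-\beta_k\alpha_k},\qquad U_k=\frac{u_k}{\mu_k},$$

and note that $q_k\to1$.

**Lemma 5.2** *We have $F(w_k)=o(\nu_k)$ and $\varphi_k=o(\nu_k)$.*

*Proof.* By (4.1) and $h_k=O(\nu_k)$,

$$\|\xi_{k+1}\|/\nu_{k+1}\le q_k\|\xi_k\|/\nu_k+O(1).$$

Hence $\|\xi_k\|/\nu_k=O((1+\varepsilon)^k)$ for every $\varepsilon>0$. Since $\nu_k$ decreases geometrically, $\|\xi_k\|^2=o(\nu_k)$, and so $\|d_k\|^2=o(\nu_k)$. Dividing (4.4) by $\nu_{k+1}$ now gives

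$$\frac{\|F(w_{k+1})\|}{\nu_{k+1}}\le\big(1-(1-\eta-\bar\beta)\underline\alpha\big)\frac{\|F(w_k)\|}{\nu_k}+o(1).$$

The coefficient is a constant less than one, so $F(w_k)=o(\nu_k)$. The second assertion follows from the definition of $\varphi$. □

**Lemma 5.3** *For $i\in\mathcal D$, we have $[U_k]_i\to\infty$. Moreover, $h_k=o(\nu_k)$.*

*Proof.* Put $t=\alpha/(1-\alpha/2)\in[\underline\alpha,2]$. By (3.2), (3.3), (4.3) and Lemma 5.2,

$$U_i^+=q^2\Big(U_i+t\frac{\tilde\mu_i}\mu+t^2\frac{p_i}\mu\Big),\qquad \frac{p_i}\mu\le\frac1{U_i},\qquad \sum_{i\in\mathcal D}\frac{p_i}\mu\ge-o(1). \tag{5.1}$$

Let $S_j(k)$ be the sum of the $j$ smallest numbers $[U_k]_i$, $i\in\mathcal D$. We prove that $S_j(k)\to\infty$ by downward induction on $j$. Thus we suppose that either $j=|\mathcal D|$ or $S_{j+1}(k)\to\infty$.

Fix $R>0$ and consider an iteration with $S_j(k+1)\le R$. Let $J$ be a set attaining this sum. By (3.4), $\sum_{i\in J}[U_k]_i\le\omega R$. Every $i\in\mathcal D\setminus J$, if there is one, then satisfies $[U_k]_i\ge S_{j+1}(k)-\omega R$, and this bound tends to infinity. The last two relations in (5.1) give $\sum_{i\in J}p_i/\mu\ge-o(1)$.

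Sum the first relation in (5.1) over $J$. Since $q_k\to1$ and $\sum_{i\in J}[U_k]_i\le\omega R$, we obtain for large $k$

$$S_j(k+1)\ge\sum_{i\in J}[U_k]_i+\tfrac12\underline\alpha(1-\theta).$$

Consequently, for all large $k$,

$$S_j(k+1)\ge\min\big\{R,\ S_j(k)+\tfrac12\underline\alpha(1-\theta)\big\}.$$

It follows that $\liminf S_j(k)\ge R$. As $R$ is arbitrary, the induction is complete, and the case $j=1$ is the first assertion.

Finally, (4.3) and (5.1) give $\kappa\|h\|^2/\mu\le\sum_{i\in\mathcal D}1/U_i+o(1)\to0$. □

**Lemma 5.4** *For all large $k$, $\alpha_k=1$.*

*Proof.* For $i\in\mathcal D$, Lemma 5.3 shows that $\tilde\mu_i/u_i\to0$ and $p_i/u_i\to0$. By Lemma 3.1, both $d_i^x/x_i$ and $d_i^z/z_i$ tend to $-1/2$.

Let $i\in\mathcal N$; the case $i\in\mathcal B$ is symmetric. Then $d_i^z/z_i\to0$, and (3.1) gives

$$\frac{d_i^x}{x_i}=-1+\frac{\tilde\mu_i}{u_i}+o(1),\qquad u_i^+=(1+o(1))\big((1-\alpha+o(1))u_i+\alpha\tilde\mu_i\big). \tag{5.2}$$

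Put $\lambda=\alpha^2/(2-\alpha)^2\in[\underline\alpha^2/4,1]$. Since $\tilde\mu_i/\mu\to1$ and $q\to1$, division by $\mu^+$ yields

$$U_i^+=(1-\lambda+o(1))U_i+\lambda\,\frac4\alpha+o(1).$$

Hence $\limsup[U_k]_i\le4/\alpha_*$, where $\alpha_*=\liminf\alpha_k$.

By (5.2) and the first paragraph, all the ratios $d_i^x/x_i$ and $d_i^z/z_i$ are now at least $-(1-\alpha_*/4)-o(1)$. Therefore

$$\alpha_k\ge\min\Big\{1,\ \frac{\underline\tau}{1-\alpha_*/4+o(1)}\Big\}. \tag{5.3}$$

Since $\alpha_*(1-\alpha_*/4)\le3/4<\underline\tau$, the limit of the quotient in (5.3) is strictly greater than $\alpha_*$. This forces $\alpha_*=1$. The quotient then exceeds one for large $k$. □

**Theorem 5.5** *Let the hypotheses of Theorem 4.1 and Assumption 5.1 hold. Then $\alpha_k=1$ for large $k$, and*

$$w_{k+1}-w^*=\tfrac12(w_k-w^*)+o(\|w_k-w^*\|).$$

*If $\sum_k4^k\mu_k=\infty$, then the iterates are tangent to the central path. More precisely,*

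$$w_k=w(\hat\mu_k)+o\big(\sqrt{\hat\mu_k}\big),\qquad \hat\mu_k:=2\sum_{j<k}4^{j-k}\mu_j, \tag{5.4}$$

*and $\sqrt{\hat\mu_k}=O(\|w_k-w^*\|)$. If $\beta_k=1/2$ for all $k$, the series diverges, and (5.4) holds with $2k\mu_k$ in place of $\hat\mu_k$.*

*Proof.* For $i\in\mathcal D$ we have $\|\xi\|^2\ge2u_i$. Lemma 5.3 therefore gives $h_k=o(\|\xi_k\|)$. The first assertion follows from Lemma 5.4 and (4.1).

For $i\in\mathcal D$ we have $p_i=h_i^xh_i^z=o(\mu)$. So (3.2) with $\alpha=1$ reads

$$4^{k+1}[u_{k+1}]_i=4^k[u_k]_i+(2+o(1))\,4^k\mu_k .$$

If the series diverges, summation gives $[u_k]_i/\hat\mu_k\to1$ for all $i\in\mathcal D$. In particular, $\hat\mu_k\to0$ and $\sqrt{\hat\mu_k}=O(\|\xi_k\|)$. Since $\hat\mu_k\ge\mu_k/2$ for $k\ge1$, Lemma 5.2 gives

$$\|G(w_k)-G(w(\hat\mu_k))\|\le\|F(w_k)\|+\sqrt n\,\hat\mu_k=o\big(\sqrt{\hat\mu_k}\big).$$

Now (5.4) follows from (2.5). The same argument applies to any sequence asymptotically equivalent to $\hat\mu_k$. If $\beta_k=1/2$ for all $k$, then $4^k\mu_k$ is eventually constant, and so $\hat\mu_k/(2k\mu_k)\to1$. □

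In contrast with the nondegenerate case, the iterates do not catch up with their targets. They follow the path at a parameter $\hat\mu_k$ that is larger than $\mu_k$ by an unbounded factor.

## 6 Convergence without constraint qualification

This section concerns problem (1.2), and Assumption 2.2 is replaced by (2.1). The multipliers may form an unbounded set, and the central path need not exist.

We make two changes to the algorithm. First, we fix $\rho>0$ and replace the rows of (1.3) that correspond to $g$ by

$$\nabla g(x)^\top d^x-\rho\,d^y+g(x)=r^g. \tag{6.1}$$

The matrix of the resulting system is denoted by $J_\rho(w)$. Second, $\alpha_k$ is the largest $\alpha\in(0,1]$ that satisfies both (1.4) and

$$\alpha\,(d^x)^\top d^z\le\tfrac14x^\top z+n\mu. \tag{6.2}$$

This cap limits the growth of the duality gap and imposes no lower bound on the products $u_i$. By (3.1),

$$(d^x)^\top d^z\le\sum_i\frac{(\tilde\mu_i-u_i)^2}{4u_i}\le\tfrac14x^\top z+\sum_i\frac{\mu^2}{u_i}, \tag{6.3}$$

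so the cap is inactive whenever $u\ge\mu e$.

**Theorem 6.1** *Consider problem (1.2). Let Assumptions 2.1 and 2.3 hold with $\bar\beta\le1/4$, and let $w^*$ satisfy (2.1). For every sufficiently small $\rho>0$ there are $\bar\eta,\delta>0$ with the following property. If $\eta\le\bar\eta$, $v_0>0$, $\|w_0-w^*\|\le\delta$ and $0<\mu_0\le\delta$, then the modified algorithm is well defined and converges R-linearly to a solution $(x^*,y_\infty,z_\infty)$ of (1.1). Moreover, $\inf_k\alpha_k>0$, and the ratios $[u_k]_i/\mu_k$ stay in a compact subset of $(0,\infty)$.*

The proof needs two lemmas. Define

$$\ell=\nabla f(x)+\nabla g(x)y-z,\qquad \hat y=y-g(x)/\rho,\qquad \Delta=\operatorname{dist}(\hat y,Y),$$

where $Y$ is the polyhedron of multipliers at $x^*$:

$$Y=\{y:\ \bar z(y)\ge0,\ \bar z(y)_{\mathcal B}=0\},\qquad \bar z(y)=\nabla f(x^*)+\nabla g(x^*)y .$$

By (2.1) and the compactness argument of Lemma 2.4, there are $\kappa_1,C_3>0$ such that

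$$p^\top H^*p+C_3\big(\|\nabla g(x^*)^\top p\|^2+\|p_{\mathcal N}\|^2\big)\ge2\kappa_1\|p\|^2\qquad\text{for all }p. \tag{6.4}$$

From now on, $1/(2\rho)\ge2C_3+1$.

**Lemma 6.2** *There are $C_4$ and a neighborhood of $(w^*,y^*)$, both independent of $\rho$, such that whenever $v>0$ and $(w,\hat y)$ lies in this neighborhood,*

$$\|x-x^*\|+\|g(x)\|+\operatorname{dist}(y,Y)\le C_4\big(\sqrt\rho\,\Delta+\|\ell\|+\sqrt{x^\top z}\big).$$

*Proof.* Put $\chi=x-x^*$, and let $\bar y$ be the projection of $\hat y$ on $Y$. Then $\|\bar y-y^*\|\le\|\hat y-y^*\|$. Since $x,x^*,z,\bar z(\bar y)$ are nonnegative and $(x^*)^\top\bar z(\bar y)=0$, we have $\chi^\top(z-\bar z(\bar y))\le x^\top z$. Also,

$$z-\bar z(\bar y)=\big(\nabla f(x)+\nabla g(x)\bar y-\bar z(\bar y)\big)+\nabla g(x)(y-\bar y)-\ell .$$

Multiply by $\chi^\top$ and use $\nabla g(x)^\top\chi=g(x)+O(\|\chi\|^2)$. As $(w,\hat y)\to(w^*,y^*)$, uniformly in $\rho$, this gives

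$$\chi^\top H^*\chi+g(x)^\top(y-\bar y)\le x^\top z+\chi^\top\ell+o(\|\chi\|^2).$$

The definition of $\hat y$ implies

$$g(x)^\top(y-\bar y)=\frac{\|g(x)\|^2}\rho+g(x)^\top(\hat y-\bar y)\ge\frac{\|g(x)\|^2}{2\rho}-\frac{\rho\Delta^2}2 .$$

Apply (6.4) to $\chi$, noting that $\nabla g(x^*)^\top\chi=g(x)+O(\|\chi\|^2)$ and $\|\chi_{\mathcal N}\|\le x^\top z/a$. In a small enough neighborhood, we obtain

$$\kappa_1\|\chi\|^2+\|g(x)\|^2\le\tfrac12\rho\Delta^2+\|\chi\|\|\ell\|+2x^\top z .$$

This bounds $\|\chi\|$ and $\|g(x)\|$ as required.

By Hoffman's theorem [12], the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. Here $\bar z(y)=z+\ell+O(\|\chi\|)$, with $z>0$ and $\|z_{\mathcal B}\|\le x^\top z/a$. Thus $\operatorname{dist}(y,Y)=O(\|\chi\|+\|\ell\|+x^\top z)$. □

**Lemma 6.3** *For fixed $\rho$, there are $\kappa_\rho,C_\rho>0$ such that, for $w$ near $w^*$ and all $h$,*

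$$\kappa_\rho\|h\|^2\le(h^x)^\top h^z+C_\rho\|J_\rho(w)h\|^2 .$$

*If also $v>0$, then $J_\rho(w)$ is nonsingular.*

*Proof.* Let $J_\rho(w^*)h=0$. Then $h^x_{\mathcal N}=0$, $\rho h^y=\nabla g(x^*)^\top h^x$ and $h^z=H^*h^x+\nabla g(x^*)h^y$. By (6.4),

$$(h^x)^\top h^z=(h^x)^\top H^*h^x+\|\nabla g(x^*)^\top h^x\|^2/\rho\ge2\kappa_1\|h^x\|^2 .$$

Moreover, $h^x=0$ implies $h=0$. So the form $(h^x)^\top h^z$ is positive definite on the kernel of $J_\rho(w^*)$. The proof of (2.2) now gives the inequality, and nonsingularity follows as in Lemma 2.5. □

*Proof of Theorem 6.1.* Fix $\rho$ so small that also $C_4\sqrt\rho\le1/2$. Set

$$A=\max\{12n,\sqrt nK'\},\qquad P_1=2(\zeta+2),\qquad P_2=4\Big(C_4(P_1+\sqrt A)+\frac{\zeta+2}\rho\Big),$$

and $\bar\eta=(P_1+P_2+A+\sqrt n)^{-1}$. Let $\delta\le1$ and put $V_k=\sqrt\delta\,\nu_k/\nu_0$. Then $\nu\le V\le1$ and $V^+=(1-\beta\alpha)V\ge(1-\alpha/4)V$. Below, $C$ denotes constants that do not depend on $k$, $\delta$ or the starting point.

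For small $\delta$, we show by induction that Lemmas 6.2 and 6.3 apply at every iterate and that

$$x^\top z\le AV^2,\qquad \|\ell\|\le P_1V,\qquad \Delta\le P_2V. \tag{6.5}$$

This holds for $k=0$, because $x_0^\top z_0\le\sqrt nK'\delta$, while $\|\ell_0\|$ and $\|\hat y_0-y^*\|$ are $O(\delta)$. Suppose that it holds up to the current iterate. Lemma 6.2 gives

$$\|x-x^*\|+\|g(x)\|+\operatorname{dist}(y,Y)\le\big(\tfrac12P_2+C_4(P_1+\sqrt A)\big)V\le P_2V. \tag{6.6}$$

Hence $\|F(w)-\mu\tilde e\|\le V/\bar\eta$ and $\|r\|\le(1+\zeta)V$. Lemma 6.3 and the cap (6.2) then yield

$$(d^x)^\top d^z\ge-CV^2,\qquad \alpha\|d\|^2\le CV^2. \tag{6.7}$$

For small $\delta$, the step therefore stays in the ball of Assumption 2.1, and the Taylor remainder $L\alpha^2\|d\|^2/2$ is at most $\alpha V$. It follows that

$$(x^+)^\top z^+\le(1-3\alpha/4)\,x^\top z+3n\alpha\mu\le(1-\alpha/2)AV^2\le A(V^+)^2,$$
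$$\|\ell^+\|\le(1-\alpha)P_1V+\alpha(\zeta+2)V\le P_1V^+ .$$

By (6.1), the terms in $d^y$ cancel in the update of $\hat y$, and

$$\|\hat y^+-(1-\alpha)\hat y-\alpha y\|\le\alpha(\zeta+2)V/\rho. \tag{6.8}$$

The distance to $Y$ is a convex function. So (6.8), (6.6) and the choice of $P_2$ give

$$\Delta^+\le(1-\alpha)P_2V+\tfrac34\alpha P_2V\le P_2V^+ .$$

It remains to check that the next iterate lies in the required neighborhoods. Since $y-\hat y=g(x)/\rho$, (6.6) and (6.8) give

$$\|\hat y^+-\hat y\|\le C\alpha V\le C(V-V^+)/\underline\beta. \tag{6.9}$$

Summing over the iterations so far shows that $\hat y$ and $\hat y^+$ are within $C\sqrt\delta$ of $y^*$. By (6.5), (6.6) and the definitions of $\hat y$ and $\ell$, the point $w$ is within $C\sqrt\delta$ of $w^*$. By (6.7), so is $w^+$. This completes the induction for small $\delta$.

We now bound the steplengths from below. By (3.1), (6.5) and (6.7), there is a constant $Q$ such that

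$$\sum_{i=1}^np_i=(d^x)^\top d^z+\tfrac12\sum_i\tilde\mu_i-\tfrac14x^\top z\ge-QV^2 .$$

Choose $K\ge1$, depending on the starting point, such that $u_0\ge(\mu_0/(KV_0))^2e$. Apply Lemma 3.2 at every iteration, with $I=\{1,\dots,n\}$ and $KV_k$ in place of $V$. The ratio $V_k^2/\mu_k$ is constant. Hence there is $c\in(0,1]$ with $u_k\ge c\mu_ke$ for all $k$. By (3.7), the steplength allowed by (1.4) is bounded away from zero. By (6.3), every $\alpha\le c$ satisfies (6.2).

Thus $\inf\alpha_k>0$, and $V_k\to0$ geometrically. By (6.9), $\hat y_k=y_\infty+O(V_k)$ for some $y_\infty$, which belongs to $Y$ by (6.5). Finally, (6.5) and (6.6) give

$$w_k=(x^*,y_\infty,\bar z(y_\infty))+O(V_k),\qquad u_k=O(\mu_k). \qquad\square$$

## 7 Counterexamples

All the examples have the form

$$\text{minimize }\tfrac12x^\top Mx\quad\text{subject to }x\ge0, \tag{7.1}$$

with $M$ symmetric and positive definite. The unique solution is $w^*=0$, and Assumptions 2.1–2.2 hold. By homogeneity, the central path is a ray. The Newton systems are solved exactly and all steps have unit length. The examples therefore also apply to prescribed sequences $\{\mu_k\}$, and to variants with separate primal and dual steplengths.

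**Lemma 7.1** *Let $\lambda>1/2$, and let $a_j,b_j$ be positive numbers, indexed modulo 3, such that*

$$\lambda(a_{j+1}b_j+a_jb_{j+1})=a_jb_j+1\qquad(j=0,1,2) \tag{7.2}$$

*and $\bar u:=\frac13\sum_ja_jb_j>1/(2\lambda-1)$. Define the 3-periodic sequences*

$$\bar x_k=(a_k,a_{k+1},a_{k+2},b_k,b_{k+1},b_{k+2}),\qquad \bar z_k=(b_k,b_{k+1},b_{k+2},a_k,a_{k+1},a_{k+2}).$$

*Then $\bar x_0,\bar x_1,\bar x_2$ are linearly independent. There is a problem (7.1) with $n=6$ such that, for every $t>0$, the points $w_k=t\lambda^k(\bar x_k,\bar z_k)$ are generated by (1.3)–(1.4) with $r_k=0$, $\alpha_k=1$ and $\mu_k=t^2\lambda^{2k}$, provided that*

$$1-\tau_k\le\lambda\min_j\min\{a_{j+1}/a_j,\ b_{j+1}/b_j\}. \tag{7.3}$$

*Along this sequence, $x_k^\top z_k/n=\bar u\mu_k$.*

*Proof.* Let $\bar X$ and $\bar Z$ be the $6\times3$ matrices with columns $\bar x_k$ and $\bar z_k$, and put $\Gamma=\bar X^\top\bar Z$. The diagonal entries of $\Gamma$ equal $6\bar u$. By (7.2), all other entries equal $3(\bar u+1)/\lambda$, which lies in $(0,6\bar u)$. So $\Gamma$ is symmetric and positive definite, and $\bar X$ has rank three.

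Let $\Pi$ be the orthogonal projector on $\ker\bar X^\top$, and set

$$M=\bar Z\Gamma^{-1}\bar Z^\top+\Pi .$$

This matrix is symmetric and positive semidefinite, and $M\bar X=\bar Z$. If $p^\top Mp=0$, then $p=\bar Xs$ for some $s$, and $\Gamma s=\bar Z^\top p=0$. Hence $M$ is positive definite.

All the points $w_k$ satisfy $Mx_k-z_k=0$. By (7.2), they also satisfy

$$Z_kx_{k+1}+X_kz_{k+1}=X_kZ_ke+\mu_ke .$$

Thus $w_{k+1}-w_k$ is the exact Newton step. Condition (7.3) says that (1.4) accepts $\alpha=1$. The last assertion follows from $\bar x_k^\top\bar z_k=6\bar u$. □

**Theorem 7.2** *In each case below, there are a problem (7.1) and a number $\tau_*<1$ such that the stated behavior occurs when $r_k=0$ and $\tau_*\le\tau_k<1$ for all $k$. It occurs from starting data that satisfy (4.2) with $\delta$ arbitrarily small.*

*(i) With the rule (1.6) and $\sum_k4^k\prod_{j<k}(1-\beta_j)^2<\infty$, the iterates converge but are not tangent to the central path. This includes every constant $\beta\in(1/2,1)$.*

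*(ii) With the rule (1.6) and any constant $\beta\in(0,1/2)$, the iterates converge but are not tangent to the central path.*

*(iii) With the rule $\mu_k=\sigma x_k^\top z_k/n$ and any $\sigma\in(0,1)$, we have $\|w_k\|\to\infty$.*

*Proof.* (i) Take $n=2$, $M=I$, $\tau_*=1/2$ and $x_0=z_0=(t,3t)$. Then $x_k=z_k$ for all $k$, and each component obeys $x_i^+=(x_i+\mu/x_i)/2$ with unit steps. Choose $\mu_0$ so that $\sum_k4^k\mu_k\le t^2$. For either component, the numbers $s_k=2^k[x_k]_i$ satisfy

$$s_{k+1}=s_k+4^k\mu_k/s_k .$$

They increase to a limit, which lies in $[t,2t]$ for $i=1$ and in $[3t,4t]$ for $i=2$. The central path is the diagonal ray, so the iterates are not tangent to it.

For (ii) and (iii), take $(b_0,b_1,b_2)=(\epsilon,1,c)$. Then (7.2) is a linear system for $(a_0,a_1,a_2)$. When $\epsilon=0$ and $\lambda c>1$, it is nonsingular, with solution

$$a_0=\frac1\lambda,\qquad a_2=\frac{c-1}c,\qquad a_1=\frac{1-\lambda a_2}{\lambda c-1},\qquad\text{and}\qquad 3\bar u=a_1+c-1. \tag{7.4}$$

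Near such parameter values, the solution depends continuously on $(\lambda,c,\epsilon)$.

(ii) Let $\lambda=1-\beta\in(1/2,1)$. For $c>1/\lambda$, the solution (7.4) is positive, and $\bar u\to\infty$ as $c\downarrow1/\lambda$. Fix $c$ with $\bar u>1/(2\lambda-1)$, and then take $\epsilon>0$ small. Lemma 7.1 gives a sequence that obeys (1.6) and visits three distinct rays in turn. It is not tangent to any ray.

(iii) For $(\lambda,\epsilon)=(1,0)$, the solution (7.4) is positive for all $c>1$. We have $\bar u=1/2$ at $c=2$, and $\bar u\to\infty$ as $c\downarrow1$. Fix $c_0\in(1,2)$ at which $\bar u>1/\sigma$.

Now take $\lambda>1$ and $\epsilon>0$ close enough to $1$ and $0$. The solution remains positive and continuous for $c\in[c_0,2]$, and $\bar u-1/\sigma$ still changes sign on this interval. For some $c$, therefore, $\bar u=1/\sigma>1>1/(2\lambda-1)$. Lemma 7.1 gives a sequence with $\mu_k=\sigma x_k^\top z_k/n$ whose norm grows like $\lambda^k$.

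In all three cases, $w_0$ is $t$ times a fixed positive vector and $\mu_0\le t^2$. So (4.2) holds for any given $\delta$ when $t$ is small. □

Part (i) shows that the divergence condition in Theorem 5.5 cannot be removed. In parts (ii) and (iii), $\tau_*$ depends on $\beta$ or $\sigma$. The following example shows that failure already occurs with ordinary parameter values, namely those that appear in the experiments of [2].

**Example 7.3** Let $\sigma=0.1$ and $\tau_k=0.9995$. With $\lambda=1$ and $b=(\epsilon,1,c)$, the system (7.2) reads

$$a_0(1-\epsilon)+\epsilon a_1=1,\qquad a_2+(c-1)a_1=1,\qquad ca_0=1+(c-\epsilon)a_2 .$$

Take $a_2=0.016$ and let $a_1$ range over $[29.9,30]$. The second equation determines $c\in[1.0328,1.0330]$. For $\epsilon\in[0,10^{-3}]$, the third determines $a_0\in[0.9840,0.9843]$.

On this interval, the left side of the first equation increases with $\epsilon$ and crosses the value one. The root depends continuously on $a_1$ and satisfies

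$$\epsilon=\frac{1-a_0}{a_1-a_0}\in[5.4\cdot10^{-4},\ 5.6\cdot10^{-4}].$$

Since $3\bar u=\epsilon a_0+a_1+ca_2$ lies in $(a_1,a_1+0.02)$, some value of $a_1$ gives $\bar u=10=1/\sigma$.

The only ratios in (7.3) that are less than one are $a_2/a_1$ and $\epsilon/c$, and both exceed $5.2\cdot10^{-4}$. Lemma 7.1 therefore applies. On the resulting strongly convex problem in six variables, the method with $\mu_k=0.1\,x_k^\top z_k/n$ has cycles of period three in every neighborhood of the solution.
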